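# ALTERNATED INERTIA MAKES ALTERNATING PROJECTIONS WORST-CASE OPTIMAL FOR TWO-SET AND SPLIT FEASIBILITY PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study alternating projections onto two closed convex sets in a Hilbert space, where the $n$-th exact projection is followed by an extrapolation with coefficient $\frac{n-1}{n+1}$. The method carries one vector from step to step. When the sets intersect, its extrapolated points are Fejér monotone, and its $N$-th projected point lies in one set and within $R/N$ of the other, where $R$ is the initial distance to the intersection. In sufficiently high dimension, no deterministic method using $N$ projections has a smaller worst-case bound, not even by a constant factor. Under linear regularity, constant coefficients give, for arbitrary convex sets, the over-relaxation rates known for subspaces. For solvable split feasibility problems with $\|A\|\le L$, a product-space version has residual at most $LR/(2N+1)$ after $N$ iterations, which is again exactly optimal among deterministic methods in infinite dimension.

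**Key Words and Phrases:** Split feasibility problem, alternating projections, alternated inertia, over-relaxation, Fejér monotonicity, optimal complexity.

**2020 Mathematics Subject Classification:** 47J25, 65K10, 90C25, 90C60.

## 1. Introduction

Let $A:H_1\to H_2$ be a bounded linear operator between real Hilbert spaces, and let $C\subseteq H_1$ and $Q\subseteq H_2$ be nonempty, closed and convex. The split feasibility problem (SFP) of Censor and Elfving [6] asks for a point of

$$\Omega=\{x\in C: Ax\in Q\}.\tag{1.1}$$

Its basic case is the two-set problem: given nonempty closed convex subsets $C,D$ of one Hilbert space $H$, find a point of $C\cap D$. For this problem we measure the error by

$$\operatorname{res}(x)=d(x,C)+d(x,D).\tag{1.2}$$

Below, $R$ denotes the distance from the starting point to the solution set.

Byrne [5] solved (1.1) by the CQ algorithm

$$x_{n+1}=P_C\big(x_n-\tau A^*(I-P_Q)Ax_n\big).\tag{1.3}$$

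For $A=I$ and $\tau=1$ this is the method of alternating projections. It is Fejér monotone and keeps only one vector, but its worst-case error after $N$ projections has order $R/\sqrt N$; see [25] for the exact value.

The order $1/N$ can be reached with an additional vector. The inertial method of Nesterov [20] and Beck and Teboulle [3] gives $d(Ax_N,Q)\le 2\|A\|R/(N+1)$ after $N$ iterations, and the optimized method of [14] replaces $2$ by $\sqrt2$. For two sets, Halpern's anchored iteration [16, 17], applied to the product of the two reflections, gives error $2R/(N+1)$ after an odd number $N$ of projections.

Without an additional vector, the best rate we know for prescribed parameters is $O(N^{-0.635})$. It comes from using silver stepsizes in (1.3) [1, 4]. For gradient descent on general smooth convex functions, no prescribed stepsizes improve the silver exponent [15, 23].

Ordinary inertia can destroy Fejér monotonicity. Alternated inertia, introduced by Mu and Peng [18], extrapolates only after a non-inertial step and preserves the monotonicity of every second iterate. Ogbuisi, Shehu and Yao [21] used it in a relaxed CQ algorithm, proved weak convergence, and reported smaller iteration counts in experiments. They did not prove a rate. Alternated inertia is a form of over-relaxation [12], and its usual monotonicity guarantee does not cover coefficients tending to one [13]. This leaves open how much speed such extrapolation can provide.

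We show that it provides all the speed that is possible, if it follows each single projection instead of a complete iteration. The method is

$$x_n=P_{K_n}w_{n-1},\qquad w_n=x_n+\frac{n-1}{n+1}(x_n-w_{n-1}),\tag{1.4}$$

where $K_n$ is alternately $C$ and $D$. Our results are the following.

(1) If $C\cap D\neq\emptyset$, then $\{w_n\}$ is Fejér monotone and $\operatorname{res}(x_N)\le R/N$ for every $N$. When $\dim H\ge 2N+1$, no deterministic method guarantees less with $N$ projections (Theorems 3.4 and 3.5).

(2) If the distance between the sets is attained, the same iteration approximates its square with error $O(R^2/N^2)$, whether or not the sets intersect (Theorem 3.6).

(3) Under linear regularity, Young's over-relaxation rate holds for arbitrary convex sets. A restart rule attains the same order without knowing the regularity constant (Theorem 3.7 and Corollary 3.8).

(4) For a solvable SFP with $\|A\|\le L$, a product-space version gives $x_N\in C$ with $d(Ax_N,Q)\le LR/(2N+1)$. This equals the lower bound for linear equations. Without a bound on $\|A\|$, the same order is attained up to an additive logarithmic cost (Theorem 3.11, Proposition 3.12 and Corollary 3.13).

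Iteration (1.4) belongs to the classical family of relaxed projection methods [2, 11]. Its acceleration for linear problems goes back to Young [24] and to the cyclic Chebyshev method of Golub and Varga [10]. The closest work is that of Fält and Giselsson, who found the optimal constant relaxations for two subspaces [8] and obtained local results for manifolds and certain smooth convex sets [9]. Those arguments are spectral. Ours is an energy identity, modelled on Nesterov's, which holds globally and needs no smoothness. To our knowledge, the exact complexities in (1) and (4) were not known for general convex sets.

All our results use exact projections. They do not cover the half-space approximations of [21].

## 2. Preliminaries

We write $\rightharpoonup$ for weak convergence. For a nonempty closed convex set $K$, a point $x\in K$ equals $P_Kw$ if and only if

$$\langle w-x,x-y\rangle\ge0\qquad\forall y\in K.\tag{2.1}$$

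A sequence $\{w_n\}$ is Fejér monotone with respect to $S$ if $\|w_n-z\|$ is nonincreasing for every $z\in S$.

**Lemma 2.1.** ([22]) *If $\{w_n\}$ is Fejér monotone with respect to a nonempty set $S$ containing all its weak cluster points, then it converges weakly to a point of $S$.*

**Lemma 2.2.** *If $a_n\ge0$, $\sum a_n^2/n<\infty$ and $|a_{n+1}-a_n|\le c/n$ for some $c>0$, then $a_n\to0$.*

*Proof.* Let $\epsilon>0$ and $\eta=\epsilon/(2c)$. If $a_n\ge\epsilon$, then $a_m\ge\epsilon/2$ for $n\le m\le(1+\eta)n$. Hence $\sum_{m\ge n}a_m^2/m\ge\epsilon^2\eta/(4+4\eta)$, which is possible for only finitely many $n$. □

**Lemma 2.3.** *Suppose that $\delta=\inf\{\|x-y\|:x\in C,\ y\in D\}$ is attained, and let $v$ be the element of least norm in $D-C$. Then*

$$S:=\{x\in C:d(x,D)=\delta\}=C\cap(D-v).$$

*Moreover, $\langle v,z-x\rangle\ge0$ and $\langle v,y-z-v\rangle\ge0$ for all $z\in S$, $x\in C$ and $y\in D$.*

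*Proof.* Since $D-C$ is convex, $v$ is unique, which gives the description of $S$. Also $\langle v,u-v\rangle\ge0$ for $u\in D-C$. Take $u=z+v-x$ and $u=y-z$. □

When the sets intersect, $v=0$ and $S=C\cap D$.

## 3. Main results

Put $K_n=C$ for odd $n$ and $K_n=D$ for even $n$.

**Algorithm 3.1. Initialization:** Choose $w_0\in H$ and coefficients $\alpha_n\in[0,1)$. Set $n:=1$.

**Step 1:** Compute $x_n=P_{K_n}w_{n-1}$.

**Step 2:** Compute $w_n=x_n+\alpha_n(x_n-w_{n-1})$. Increase $n$ by one and go to Step 1.

Our principal choice is

$$\alpha_n=\frac{n-1}{n+1}.\tag{3.1}$$

**Remark 3.2.** In the sequence $w_0,x_1,w_1,x_2,\dots$, projections alternate with inertial steps. Only $w_n$ is carried forward. Monotonicity will hold for $w_n$, and the residual bound for $x_n$. The vectors $r_n=w_{n-1}-x_n$ satisfy

$$x_n-x_{n+1}=\alpha_nr_n+r_{n+1}.\tag{3.2}$$

The next lemma uses only the bilinearity and symmetry of the inner product.

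**Lemma 3.3.** *Let $\{x_n\}$ and $\{r_n\}$ be any sequences satisfying (3.2) for $n\ge1$. Fix $z$ and put*

$$\sigma_n=\langle r_n,x_n-z\rangle,\quad \Delta_n=\|x_n+r_n-z\|^2,\quad M_n=\langle\alpha_nr_n-r_{n+2},x_n-x_{n+2}\rangle.$$

*Then*

$$\begin{aligned}\Delta_n&=\|x_n-z\|^2+2\sigma_n+\|r_n\|^2,\\ \Delta_{n+1}&=\|x_n-z\|^2-2\alpha_n\sigma_n+\alpha_n^2\|r_n\|^2,\end{aligned}\tag{3.3}$$

$$\Delta_n-\Delta_{n+1}=2(1+\alpha_n)\sigma_n+(1-\alpha_n^2)\|r_n\|^2,\tag{3.4}$$

$$M_n=\alpha_n^2\|r_n\|^2-\|r_{n+2}\|^2+(1+\alpha_{n+1})\langle r_{n+1},\alpha_nr_n-r_{n+2}\rangle.\tag{3.5}$$

*Assume also (3.1), and define*

$$\begin{aligned}y_n&=(n+1)x_{n+1}-nx_n,\\ E_n&=\|y_n-z\|^2+2n\sigma_n+2(n+1)\sigma_{n+1},\\ \Phi_n&=n(n-2)\|r_n\|^2+2n(n-1)\langle r_n,r_{n+1}\rangle+(n^2-1)\|r_{n+1}\|^2.\end{aligned}$$

*Then $E_n=\Delta_n+\Phi_n$ and*

$$E_n-E_{n+1}=n(n+2)M_n+2(1+\alpha_n)\sigma_n.\tag{3.6}$$

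*Proof.* Since $x_{n+1}+r_{n+1}=x_n-\alpha_nr_n$, expanding the squares gives (3.3) and (3.4). Identity (3.5) follows from

$$x_n-x_{n+2}=\alpha_nr_n+(1+\alpha_{n+1})r_{n+1}+r_{n+2}.$$

Now assume (3.1) and put

$$g=(n+1)(x_n-x_{n+1})=(n-1)r_n+(n+1)r_{n+1}.$$

Then $y_n=x_n-g$ and

$$\langle g,x_n-z\rangle=(n-1)\sigma_n+(n+1)\sigma_{n+1}+\langle r_{n+1},g\rangle.$$

Therefore

$$\begin{aligned}E_n&=\|x_n-z\|^2+2\sigma_n+\langle g,g-2r_{n+1}\rangle\\ &=\Delta_n-\|r_n\|^2+(n-1)\langle g,r_n+r_{n+1}\rangle=\Delta_n+\Phi_n.\end{aligned}$$

Since $n(n+2)\alpha_n^2=(n-1)^2-\alpha_n^2$ and $1+\alpha_{n+1}=\frac{2(n+1)}{n+2}$, identity (3.5) gives

$$\begin{aligned}n(n+2)M_n={}&\big((n-1)^2-\alpha_n^2\big)\|r_n\|^2+2n(n-1)\langle r_n,r_{n+1}\rangle\\ &-2n(n+1)\langle r_{n+1},r_{n+2}\rangle-n(n+2)\|r_{n+2}\|^2\\ ={}&\Phi_n-\Phi_{n+1}+(1-\alpha_n^2)\|r_n\|^2.\end{aligned}$$

Together with (3.4), this proves (3.6). □

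For Algorithm 3.1, the points $x_n$ and $x_{n+2}$ are projections onto the same set. Thus (2.1) gives $\langle r_n,x_n-x_{n+2}\rangle\ge0\ge\langle r_{n+2},x_n-x_{n+2}\rangle$. It also applies to any $z\in C\cap D$. Consequently,

$$M_n\ge0,\qquad\text{and}\qquad \sigma_n\ge0\ \text{ if }z\in C\cap D.\tag{3.7}$$

By (3.3) and (3.4), for all coefficients in $[0,1)$ and all $z\in C\cap D$,

$$\max\{\|w_n-z\|,\ \|x_n-z\|,\ \|r_n\|\}\le\|w_{n-1}-z\|.\tag{3.8}$$

**Theorem 3.4.** *Suppose that $S=C\cap D\ne\emptyset$, and let $R=d(w_0,S)$. Algorithm 3.1 with (3.1) satisfies*

$$\operatorname{res}(x_n)\le\frac Rn,\qquad \|x_n-x_{n+1}\|\le\frac{2R}{n+1}\qquad(n\ge1).\tag{3.9}$$

*The sequence $\{w_n\}$ is Fejér monotone with respect to $S$, and $\{w_n\}$ and $\{x_n\}$ converge weakly to the same point of $S$.*

*Proof.* Fejér monotonicity is contained in (3.8). Take $z=P_Sw_0$. By (3.6) and (3.7),

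$$\|y_n-z\|^2\le E_n\le E_1=\Delta_1-\|r_1\|^2\le R^2.\tag{3.10}$$

The point $y_0:=x_1$ also satisfies $\|y_0-z\|\le R$. Define

$$m_n=\frac{(n+1)x_{n+1}+(n-1)x_{n-1}}{2n},$$

with $m_1=x_2$. By convexity $m_n\in K_{n+1}$, and

$$y_n-y_{n-1}=2n(m_n-x_n).\tag{3.11}$$

Since $x_n\in K_n$, we obtain

$$\operatorname{res}(x_n)\le\|m_n-x_n\|\le\frac{\|y_n-z\|+\|y_{n-1}-z\|}{2n}\le\frac Rn.$$

The second bound follows from $y_n-x_n=(n+1)(x_{n+1}-x_n)$, (3.8) and (3.10).

Since $1-\alpha_n^2\ge1/n$, summing (3.4) gives $\sum\|r_n\|^2/n<\infty$. Also,

$$\big|\|r_{n+1}\|-\|r_n\|\big|\le\|x_n-x_{n+1}\|+(1-\alpha_n)\|r_n\|\le\frac{4R}{n+1}.$$

Lemma 2.2 yields $r_n\to0$. Hence the distances from $w_{n-1}$ to $x_n$ and to $x_{n+1}$ tend to zero. As $C$ and $D$ are weakly closed, every weak cluster point of $\{w_n\}$ lies in $S$. Lemma 2.1 completes the proof. □

A *deterministic $N$-projection method* starts from $w_0$, makes $N$ queries of the form $P_Cp$ or $P_Dp$, and returns a point. Its queries and output may depend arbitrarily on earlier answers. The following proof uses the standard resisting-oracle technique, as in [19].

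**Theorem 3.5.** *Let $R>0$, $N\ge1$ and $\dim H\ge2N+1$. For every deterministic $N$-projection method there are intersecting closed affine subspaces $C,D$ with $d(w_0,C\cap D)=R$ on which its output $x$ satisfies $\operatorname{res}(x)\ge R/N$.*

*Proof.* After a translation and, if necessary, an exchange of names, $w_0=0$ and the first query is to $C$. Put $a=R/\sqrt N$. For orthonormal vectors $e_1,\dots,e_N$, write $\xi_i(p)=\langle p,e_i\rangle$ and $\xi_0(p)=a$. Consider the equations

$$\xi_i(p)=\xi_{i+1}(p),\qquad 0\le i<N.$$

Let those with odd $i$ define $C$, and those with even $i$ define $D$. Then $d(0,C\cap D)=a\sqrt N=R$. Each projection averages its linked pairs of coordinates, except that $P_D$ sets $\xi_1$ equal to $a$.

Denote the queries by $p_1,\dots,p_N$ and the output by $p_{N+1}=x$. Once $p_{j+1}$ is known, choose $e_j$ orthogonal to $e_1,\dots,e_{j-1}$ and to $p_1,\dots,p_{j+1}$. The first answer is then $p_1$. For $j\ge2$ we have $\xi_i(p_j)=0$ whenever $i\ge j-1$, so the $j$-th answer depends only on $p_j,e_1,\dots,e_{j-1}$. The construction is therefore consistent, and $\xi_N(x)=0$.

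Put $u_i=P_Cx$ for odd $i$ and $u_i=P_Dx$ for even $i$. Then $\xi_{i-1}(u_{i-1})=\xi_i(u_{i-1})$ for $1\le i\le N$. The projection defining $u_N$ does not change $\xi_N$, so $\xi_N(u_N)=0$. Telescoping gives

$$a=\sum_{i=1}^N\big(\xi_i(u_{i-1})-\xi_i(u_i)\big)\le\sqrt N\,\|P_Cx-P_Dx\|\le\sqrt N\operatorname{res}(x).\qquad\square$$

Thus the single sequence (1.4) is minimax optimal for all $N$ simultaneously. It also needs no modification when the sets are disjoint.

**Theorem 3.6.** *Suppose that the distance $\delta$ between $C$ and $D$ is attained. Let $v,S$ be as in Lemma 2.3 and $R=d(w_0,S)$. Algorithm 3.1 with (3.1) satisfies*

$$0\le\|x_n-x_{n+1}\|^2-\delta^2\le\frac{16R^2}{n(n-1)}\qquad(n\ge2).$$

*Moreover, $x_{2n+1}\rightharpoonup\bar x$ and $x_{2n}\rightharpoonup\bar x+v$ for some $\bar x\in S$.*

*Proof.* For odd $n$ set $v_n=v$ and $\tilde x_n=x_n$. For even $n$ set $v_n=-v$ and $\tilde x_n=x_n-v$. Put

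$$\tilde r_1=0,\qquad\tilde r_n=r_n-\tfrac{n+1}3v_n\quad(n\ge2).$$

These sequences satisfy (3.2), because both sides of that equation change by $v_n$. In this proof, $\sigma_n,\Delta_n,M_n,y_n,E_n,\Phi_n$ refer to $\{\tilde x_n\}$ and $\{\tilde r_n\}$.

Let $z\in S$ and $s_n=\langle v_n,z-\tilde x_n\rangle$. Lemma 2.3 gives $s_n\ge0$. From (2.1),

$$\sigma_n\ge\tfrac{n+1}3s_n,\qquad M_n\ge\tfrac43(s_{n+2}-s_n)\qquad(n\ge2).\tag{3.12}$$

Hence $\Delta_n-\Delta_{n+1}\ge\frac43ns_n$ for $n\ge2$. In particular, $\{\tilde x_n+\tilde r_n\}$ is Fejér monotone with respect to $S$. Take $z=P_Sw_0$. Then $\Delta_2=\|x_1-z\|^2\le R^2$, and so $\|\tilde x_n-z\|\le R$.

Define

$$G_n=E_n+\tfrac43\big(n(n-2)s_n+(n^2-1)s_{n+1}\big).$$

By (3.6) and (3.12), $G_{n+1}-G_n\le4ns_n$. Thus $G_n+3\Delta_n$ is nonincreasing for $n\ge2$.

To bound its initial value, note that (3.3), (3.4) and (3.12) give

$$\tfrac89\|\tilde r_2\|^2+\|\tilde r_3\|^2+\tfrac83s_3\le R^2.$$

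Since $\Phi_2\le4\|\tilde r_2\|^2+4\|\tilde r_3\|^2$, it follows that

$$G_2+3\Delta_2=4\Delta_2+\Phi_2+4s_3\le4R^2+\tfrac92R^2\le9R^2.$$

Writing $t=\|y_n-z\|$ and using (3.12) in $G_n$, we obtain

$$t^2+2n(n-1)s_n+2n(n+1)s_{n+1}\le9R^2.$$

Also $\|\tilde x_n-\tilde x_{n+1}\|\le(t+R)/(n+1)$ and $t\le 3R$. Therefore

$$\begin{aligned}\|x_n-x_{n+1}\|^2-\delta^2&=\|\tilde x_n-\tilde x_{n+1}\|^2+2(s_n+s_{n+1})\\ &\le\frac{(t+R)^2+9R^2-t^2}{n(n-1)}\le\frac{16R^2}{n(n-1)}.\end{aligned}$$

Finally, $\|\tilde x_n-\tilde x_{n+1}\|=O(1/n)$, and $\tilde x_n$ lies alternately in $C$ and $D-v$. The last paragraph of the proof of Theorem 3.4 therefore gives $\tilde r_n\to0$ and $\tilde x_n\rightharpoonup\bar x\in S$. □

We next consider linear convergence. Let $S=C\cap D\neq\emptyset$, and let $B$ be the closed ball with centre $P_Sw_0$ and radius $R=d(w_0,S)$. We use linear regularity in the form

$$\operatorname{res}(x)\ge\sin\theta\; d(x,S)\qquad\forall x\in(C\cup D)\cap B,\tag{3.13}$$

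where $0<\theta<\pi/2$.

**Theorem 3.7.** *Assume (3.13). In Algorithm 3.1 take $\alpha_1=0$ and $\alpha_n=\alpha\in[0,1)$ for $n\ge2$. Let $\rho$ be the largest modulus of a root of*

$$t^2-(1+\alpha)(\cos\theta)\,t+\alpha.\tag{3.14}$$

*Then $d(x_n,S)\le n\rho^{n-1}R$ for all $n\ge1$. In particular,*

$$\alpha=\frac{1-\sin\theta}{1+\sin\theta}\quad\text{gives}\quad\rho=\sqrt{\frac{1-\sin\theta}{1+\sin\theta}}.$$

*Proof.* Since $\alpha_1=0$, we may redefine $r_1=0$. Then (3.2) and (3.7) hold with the constant coefficient $\alpha$ for every $n\ge1$. Put

$$J_n=\alpha\|r_n\|^2+(1+\alpha)\langle r_n,r_{n+1}\rangle+\|r_{n+1}\|^2.$$

By (3.5), $\alpha J_n-J_{n+1}=M_n\ge0$. As $J_1=d(x_1,D)^2\le R^2$, we have $\alpha J_n\le\alpha^nR^2$. Expanding (3.2) also gives

$$2\alpha J_n=(1+\alpha)\|x_n-x_{n+1}\|^2-(1-\alpha)\big(\|r_{n+1}\|^2-\alpha^2\|r_n\|^2\big).\tag{3.15}$$

Fix $n$, and put $z=P_Sx_n$, $a=\|x_n-z\|$ and $b=\|x_{n+1}-z\|$. The two expressions for $\Delta_{n+1}$ supplied by (3.3) show that

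$$\|r_{n+1}\|^2-\alpha^2\|r_n\|^2\le a^2-b^2.\tag{3.16}$$

We claim that

$$\langle x_n-z,x_{n+1}-z\rangle\le ab\cos\theta.\tag{3.17}$$

We may assume that these vectors are nonzero and form an angle $\varphi<\pi/2$. Both $x_n$ and $z$ belong to $B$. For $0<s\le1$, the point $p=z+s(x_n-z)$ therefore lies in $K_n\cap B$, and $d(p,S)=sa$. For small $s$, its distance from the segment $[z,x_{n+1}]\subseteq K_{n+1}$ is $sa\sin\varphi$. Thus (3.13) gives $\varphi\ge\theta$, proving (3.17).

Combining (3.15)–(3.17), we obtain

$$b^2-(1+\alpha)(\cos\theta)\,ab+\alpha a^2\le\alpha^nR^2.$$

Let $t_1,t_2$ be the roots of (3.14), so that $\alpha=t_1t_2\le\rho^2$. If $b>\rho a$, the left side equals $|b-t_1a|\,|b-t_2a|\ge(b-\rho a)^2$. In every case $b\le\rho a+\rho^nR$. Hence

$$d(x_{n+1},S)\le\rho\,d(x_n,S)+\rho^nR,$$

and the bound follows by induction. For the displayed choice of $\alpha$, (3.14) has the double root $\sqrt\alpha$. □

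The angle need not be known. Put $n_1=1$. From index $n_j$ onward, use

$$\alpha_n=\frac{n-n_j}{n-n_j+2},$$

and write $\delta_j=\|x_{n_j}-x_{n_j+1}\|=\operatorname{res}(x_{n_j})$. Let $n_{j+1}$ be the first $n>n_j$ with $\|x_{n-1}-x_n\|\le\delta_j/2$, and restart the coefficients there.

**Corollary 3.8.** *Suppose that $C\cap D\neq\emptyset$ and $0<\epsilon<R$. This rule keeps $\{w_n\}$ Fejér monotone and produces $\operatorname{res}(x_n)\le\epsilon$ for some $n\le1+8R/\epsilon$. Under (3.13), it also does so for some*

$$n\le1+\frac4{\sin\theta}\Big\lceil\log_2\frac R\epsilon\Big\rceil.$$

*Proof.* Monotonicity follows from (3.8), and $\delta_{j+1}\le\delta_j/2$ by construction. If $\delta_j>0$, apply the second bound in (3.9) from $x_{n_j}$, exchanging the sets if necessary. It gives

$$n_{j+1}-n_j\le\frac{4\,d(x_{n_j},S)}{\delta_j}.$$

This is at most $4R/\delta_j$, and at most $4/\sin\theta$ under (3.13). Sum over those $j$ for which $\delta_j>\epsilon$, using $\delta_1\le R$. □

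We now turn to the SFP (1.1).

**Algorithm 3.9. Initialization:** Choose $L>0$ and $x_0\in C$. Set $w_0=x_0$, $v_0=Ax_0$ and $k:=1$.

**Step 1:** Compute

$$q_k=P_Qv_{k-1},\qquad u_k=q_k+\frac{2k-1}{2k+1}(q_k-v_{k-1}).$$

**Step 2:** Compute

$$x_k=P_C\big(w_{k-1}-L^{-2}A^*(Aw_{k-1}-u_k)\big).$$

**Step 3:** Compute

$$w_k=x_k+\frac k{k+1}(x_k-w_{k-1}),\qquad v_k=Ax_k+\frac k{k+1}(Ax_k-u_k).$$

Increase $k$ by one and go to Step 1.

**Remark 3.10.** Without the extrapolations, this is (1.3). Since $Aw_k$ is a combination of $Ax_k$ and $Aw_{k-1}$, an iteration applies each of $P_C,P_Q,A,A^*$ once. Unlike Algorithm 3.1, it carries a pair $(w_k,v_k)$, and we do not claim Fejér monotonicity of either component separately.

**Theorem 3.11.** *Let $\{x_k\}$ be generated by Algorithm 3.9.*

(i) *Suppose that $\Omega\ne\emptyset$. Put $R=d(x_0,\Omega)$ and*

$$\zeta_k=(k+1)(q_{k+1}-Aw_k)-k(q_k-Aw_{k-1}).$$

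*For every $L>0$ and $k\ge1$,*

$$(2k+1)^2d(Ax_k,Q)^2+\|\zeta_k\|^2-L^{-2}\|A^*\zeta_k\|^2\le L^2R^2.\tag{3.18}$$

*In particular, if $L\ge\|A\|$, then*

$$d(Ax_k,Q)\le\frac{LR}{2k+1}.\tag{3.19}$$

(ii) *Suppose that $L\ge\|A\|$ and that $d(A\,\cdot\,,Q)$ attains its minimum $\delta\ge0$ on $C$. Let $R$ be the distance from $x_0$ to the set of minimizers. Then $\{x_k\}$ converges weakly to a minimizer, and*

$$d(Ax_k,Q)^2-\delta^2\le\frac{8L^2R^2}{k(2k+1)}\qquad(k\ge1).$$

*Proof.* On $H_1\times H_2$ consider the symmetric bilinear form

$$[(w,v),(w',v')]=L^2\langle w,w'\rangle-\langle Aw,Aw'\rangle+\langle v,v'\rangle,$$

and abbreviate $[\mathbf a,\mathbf a]$ to $[\mathbf a]$. Put $\mathbf C=\{(x,Ax):x\in C\}$ and $\mathbf D=H_1\times Q$. Define

$$\begin{aligned}\mathbf x_{2k}&=(w_{k-1},q_k),&\mathbf w_{2k}&=(w_{k-1},u_k)&&(k\ge1),\\ \mathbf x_{2k+1}&=(x_k,Ax_k),&\mathbf w_{2k+1}&=(w_k,v_k)&&(k\ge0),\end{aligned}$$

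with $\mathbf w_0=\mathbf x_1$ and $\mathbf r_n=\mathbf w_{n-1}-\mathbf x_n$. Steps 1 and 3 say that $\mathbf w_n=\mathbf x_n-\frac{n-1}{n+1}\mathbf r_n$. Hence (3.2) holds with (3.1).

For $(w,q)\in\mathbf D$ and $x\in C$, (2.1) gives

$$\begin{aligned}{}[\mathbf r_{2k},\mathbf x_{2k}-(w,q)]&=\langle v_{k-1}-q_k,q_k-q\rangle\ge0,\\ [\mathbf r_{2k+1},\mathbf x_{2k+1}-(x,Ax)]&=\big\langle L^2(w_{k-1}-x_k)-A^*(Aw_{k-1}-u_k),\,x_k-x\big\rangle\ge0.\end{aligned}\tag{3.20}$$

(i) Let $z=P_\Omega x_0$ and $\mathbf z=(z,Az)$. By (3.20), the inequalities (3.7) hold for this form. Lemma 3.3 does not require the form to be positive, and $\mathbf r_1=0$. Thus

$$[\mathbf y_n-\mathbf z]\le[\mathbf x_1-\mathbf z]=L^2R^2\qquad(n\ge1).$$

Take $n=2k+1$. The parallelogram identity and (3.11) give

$$n^2[\mathbf m_n-\mathbf x_n]+\big[\tfrac12(\mathbf y_n+\mathbf y_{n-1})-\mathbf z\big]\le L^2R^2.\tag{3.21}$$

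By Step 3, $(k+1)w_k+kw_{k-1}=(2k+1)x_k$. The first component of $\mathbf m_n$ is therefore $x_k$, while its second belongs to $Q$. So $[\mathbf m_n-\mathbf x_n]\ge d(Ax_k,Q)^2$.

Next, with $h=(k+1)w_k-kw_{k-1}-z$,

$$\tfrac12(\mathbf y_n+\mathbf y_{n-1})-\mathbf z=(k+1)\mathbf x_{n+1}-k\mathbf x_{n-1}-\mathbf z=(h,Ah+\zeta_k).$$

Completing the square yields

$$[(h,Ah+\zeta_k)]=L^2\|h\|^2+2\langle h,A^*\zeta_k\rangle+\|\zeta_k\|^2\ge\|\zeta_k\|^2-L^{-2}\|A^*\zeta_k\|^2.$$

Substitution in (3.21) proves (3.18), and (3.19) follows.

(ii) Put $G=(L^2I-A^*A)^{1/2}$, $T(w,v)=(Gw,v)$ and $Ux=(Gx,Ax)$. Then $[\mathbf a,\mathbf b]=\langle T\mathbf a,T\mathbf b\rangle$ and $U^*U=L^2I$. In particular, $U(C)$ is closed and convex.

By Step 1, (3.20) and (2.1), the points $T\mathbf x_n,T\mathbf w_n$ are those of (1.4) for the sets $U(C)$ and $H_1\times Q$. Moreover, $d(Ux,H_1\times Q)=d(Ax,Q)$ and $x_k=L^{-2}U^*T\mathbf x_{2k+1}$. Both assertions follow from Theorem 3.6, with $n=2k+1$ and initial distance $LR$. □

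The matching lower bound is essentially Nemirovsky's bound for linear equations [19]. We include a proof in the form needed here.

**Proposition 3.12.** *Let $H_1,H_2$ be infinite dimensional, $L,R>0$ and $N\ge1$. Consider a deterministic method starting at $0$ that makes at most $N$ calls to $A^*$ and a bounded number of calls to $A,P_C,P_Q$. There is a solvable SFP with $\|A\|\le L$ and $d(0,\Omega)=R$ on which its output $x$ satisfies $d(Ax,Q)\ge LR/(2N+1)$.*

*Proof.* By scaling, take $L=1$. Let $e_1,\dots,e_{N+1}\in H_1$ and $f_1,\dots,f_{N+1}\in H_2$ be orthonormal families. Write $s_j=\langle x,e_j\rangle/\sqrt2$ for $j\le N$ and $s_{N+1}=\langle x,e_{N+1}\rangle$. With $a=R/\sqrt{2N+1}$, define

$$Ax=s_1f_1+\frac1{\sqrt2}\sum_{j=2}^{N+1}(s_j-s_{j-1})f_j,\qquad C=H_1,\qquad Q=\{af_1\}.$$

Then $\|Ax\|^2\le2\sum_{j\le N}s_j^2+s_{N+1}^2\le\|x\|^2$. The solutions are the points with all $s_j=a$, so $d(0,\Omega)=R$.

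Choose $f_1$ initially, and choose $e_j,f_{j+1}$ at the $j$-th call to $A^*$. Take each new vector orthogonal to its predecessors and to every query submitted so far in its space. Since $A$ is bidiagonal, every answer depends only on vectors already chosen. At the end, choose the remaining vectors in the same way, treating the output as a query. Then $s_{N+1}=0$ at the output, and the Cauchy–Schwarz inequality gives

$$a=(a-s_1)+\sum_{j=2}^{N+1}(s_{j-1}-s_j)\le\sqrt{2N+1}\,\|Ax-af_1\|.\qquad\square$$

In this model, therefore, the general SFP has exactly the same worst-case complexity as a linear equation. Since (3.18) holds for every $L$, it also removes the need to know the operator norm.

**Corollary 3.13.** *Let $\Omega\neq\emptyset$, $R=d(x_0,\Omega)$, $\epsilon>0$ and $0<L_0\le\|A\|$. Run Algorithm 3.9 with $L=L_0$. After each iteration, stop if $d(Ax_k,Q)\le\epsilon$. Otherwise, if $\|A^*\zeta_k\|>L\|\zeta_k\|$, double $L$ and restart from $x_0$. The total number of iterations is at most*

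$$\frac{2\|A\|R}\epsilon+\log_2\frac{\|A\|}{L_0}+2.$$

*Proof.* By (3.18), a run stops or restarts no later than the first $k\ge1$ with $2k+1\ge LR/\epsilon$. It thus has at most $LR/(2\epsilon)+1$ iterations. Doubling occurs only when $L<\|A\|$. Hence there are at most $\log_2(\|A\|/L_0)+2$ runs, and their values of $L$ sum to less than $4\|A\|$. □

One can take $L_0=\|Au\|/\|u\|$ for any $u$ with $Au\ne0$. The tests add a bounded number of evaluations per iteration.

Finally, consider the multiple-sets problem [7]: find $x\in\bigcap_{i=1}^tC_i$ with $Ax\in\bigcap_{j=1}^rQ_j$, where all sets are closed and convex. Choose weights $l_i,\lambda_j>0$ and put

$$\mathcal Ax=\big((\sqrt{l_i}\,x)_i,(\sqrt{\lambda_j}\,Ax)_j\big),\qquad\mathcal Q=\prod_i\sqrt{l_i}\,C_i\times\prod_j\sqrt{\lambda_j}\,Q_j.$$

**Corollary 3.14.** *Suppose that the multiple-sets problem is solvable, with its solution set at distance $R$ from $x_0$. Apply Algorithm 3.9 to $H_1,\mathcal Q,\mathcal A$, with $L^2\ge\sum_il_i+\|A\|^2\sum_j\lambda_j$. Then $\{x_k\}$ converges weakly to a solution, and*

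$$\sum_il_i\,d(x_k,C_i)^2+\sum_j\lambda_j\,d(Ax_k,Q_j)^2\le\frac{L^2R^2}{(2k+1)^2}.$$

*Proof.* We have $\|\mathcal A\|\le L$, and the left side equals $d(\mathcal Ax_k,\mathcal Q)^2$. Apply Theorem 3.11. □

## 4. Numerical Examples

The figures below are evaluations of closed formulas, not results of computer experiments.

**Example 4.1.** Let $C,D\subset\mathbb R^2$ be lines spanned by unit vectors forming an angle $\theta\in(0,\pi/2]$. Start from the unit vector of $C$, so that $R=1$. Let $t_n$ be the coordinate of $x_n$ along its line. Since $P_{K_{n+1}}w_{n-1}=x_{n-1}$ for $n\ge2$, the choice $\alpha_1=0$ gives

$$t_{n+1}=(1+\alpha_n)(\cos\theta)\,t_n-\alpha_nt_{n-1},\qquad t_1=1,\quad t_2=\cos\theta.\tag{4.1}$$

With (3.1), the solution is

$$t_n=\frac{\sin n\theta}{n\sin\theta},\qquad\operatorname{res}(x_n)=\frac{|\sin n\theta|}n.$$

Thus $\theta=\pi/(2n)$ gives equality in the first bound of (3.9).

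Without inertia, $\operatorname{res}(x_n)=\sin\theta\cos^{n-1}\theta$. This is at least $(en)^{-1/2}$ when $\sin^2\theta=1/n$. Table 1 compares the resulting counts with the bounds quoted in Section 1.

TABLE 1. Projections needed to guarantee $\operatorname{res}\le10^{-3}R$ for all intersecting pairs of closed convex sets

| Method | Projections |
|---|---|
| Alternating projections | at least 367,880 |
| Inertial method, bound from [3] | 3,998 |
| Anchored reflections, bound from [16, 17] | 1,999 |
| Algorithm 3.1 with (3.1) | 1,000 |
| Any deterministic method (Theorem 3.5) | at least 1,000 |

**Example 4.2.** For the same lines with $\theta<\pi/2$, condition (3.13) holds with equality. With a constant coefficient $\alpha$, recurrence (4.1) has characteristic polynomial (3.14). If $\alpha>0$, then $t_2/t_1=\cos\theta$ is not a root, so $\limsup|t_n|^{1/n}=\rho$. The same equality is immediate for $\alpha=0$. Hence the rate in Theorem 3.7 is sharp for every $\alpha$.

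TABLE 2. Worst-case rates over all convex pairs satisfying (3.13) with $\theta=0.01$

| Coefficient | $\rho$ | Projections per decimal digit, asymptotically |
|---|---|---|
| $\alpha=0$ | 0.99995 | about 46,000 |
| $\alpha=\frac{1-\sin\theta}{1+\sin\theta}$ | 0.99005 | about 230 |
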